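# The Minimax Risk of Linear Models with Symmetric Log-Concave Noise, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a vector parameter in a linear model whose noise is log-concave but otherwise free of regularity conditions, so that the Fisher information may be infinite. We introduce an explicit random matrix $H$ and show that its expected inverse takes over the role of the inverse Fisher information. We first prove a matrix inequality of van Trees type, which holds for every design and every log-concave noise. Our main result is a matching upper bound. If the noise is symmetric and the observations of large leverage, if any, are replicated, then the optimal error covariance lies between $\frac23\mathbf E H^{-1}$ and $C\,\mathbf EH^{-1}$, where $C$ is universal. This gives the order of the global and local minimax risks for every quadratic loss, sample size and dimension, with no logarithmic gap. We also show that bounds based on test points may need $e^{c\sqrt d}$ points to reach this order, even for a single coordinate of a $d$-dimensional parameter.

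## 1 Introduction

Lower bounds in parameter estimation fall, broadly speaking, into two groups. The first is built on the Fisher information matrix and includes the Cramér–Rao and van Trees inequalities [1]. These bounds accommodate vector parameters easily and are asymptotically exact [2], but they say nothing about models as simple as a signal in uniform noise. The second group rests on hypothesis testing among test points (see, e.g., [3], [4], [5]) and needs no regularity. Merhav [6] recently sharpened the bounds of this group, extended them to vector parameters, and found that they decay at the correct rate in the sample size in all his examples. This raises two questions. Do such bounds also capture the dependence on the dimension and on the nuisance parameters? If not, what replaces the Fisher information matrix?

In this paper we answer both questions for the linear model
$$Y_i=x_i^T\theta+Z_i,\qquad i=1,\dots,n,\qquad\theta\in\mathbb R^d,\tag{1}$$
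where the $Z_i$ are independent, with known log-concave densities $f_i$ and distribution functions $F_i$. Define
$$S_i=\frac{F_i(Z_i)[1-F_i(Z_i)]}{f_i(Z_i)},\qquad H=\sum_{i=1}^n\frac{x_ix_i^T}{S_i^2},\qquad B=\mathbf E\{H^{-1}\}.\tag{2}$$
Thus $B$ would be the error covariance of weighted least squares if the noise were Gaussian with the random, but known, standard deviations $S_i$. Our main result is that the optimal error covariance $\Sigma$ in (1) satisfies
$$\tfrac23B\preceq\Sigma\preceq CB.$$
This characterization (i) requires no smoothness, (ii) is non-asymptotic, with a constant that depends on nothing, (iii) holds in the positive semidefinite order, and so for every linear functional in the presence of all nuisance parameters, and (iv) is local.

The upper bound has two hypotheses. The noise must be symmetric, and we show that this cannot be dropped. Observations whose leverage exceeds a universal constant must be replicated, and we do not know whether this is necessary. We do not attempt to optimize $C$.

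We briefly survey related work. For a fixed dimension, the limit theory of non-regular models is due to Ibragimov and Has'minskii [7]; see also Smith [8] and Hirano and Porter [9]. It shows that Bayes estimators are efficient, but leaves their risk as a functional of a Poisson likelihood process. Lin, Martin and Yang [10] proposed a directional Hellinger information for regression, based on a two-point bound. Yi and Neykov [11] bounded the error of the Chebyshev estimator under uniform noise and proved a lower bound of Assouad type; the two nearly agree for particular designs. Compton and Valiant [12] studied the attainability of the two-point rate for a scalar location parameter. Compton and Schramm [13] obtained regression guarantees for symmetric log-concave noise in terms of the Hellinger modulus. To our knowledge, none of these works determines the optimal error covariance for a general design.

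Several of our tools are borrowed. Smoothing the noise to make its Fisher information finite is used in [14]. Covariances are controlled by the Brascamp–Lieb inequality [15]. The sample is split by the theorem of Marcus, Spielman and Srivastava [16], in the higher-rank form of Cohen and Brändén [17]. The derivative estimate in Section 3 is akin to the strong self-concordance of the logarithmic barrier [18], and Lemma 3 adapts Cartan's covering argument. The main new ingredient is that both $B$ and $\Sigma$ are governed by single observations and by *pairs* of nearly parallel observations, and by nothing else.

The paper is organized as follows. Section 2 fixes the setting, Section 3 contains the lower bound, and Section 4 contains the upper bound. Two lemmas are proved in the appendices.

## 2 Problem Setting, Definitions and Notation

The vectors $x_i$ in (1) are non-zero and span $\mathbb R^d$, and $X$ is the matrix with rows $x_i^T$. Let $\nu_i^2=\mathrm{Var}\,Z_i$ and $A=\sum_i\nu_i^{-2}x_ix_i^T$. The *leverage* of observation $i$ is $\nu_i^{-2}x_i^TA^{-1}x_i$. An observation is *replicated* if another one has the same $x_i$ and the same $f_i$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

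For $Q\succeq0$ and $\Theta\subseteq\mathbb R^d$, the minimax risk is
$$R(\Theta,Q)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\{(\hat\theta-\theta)^TQ(\hat\theta-\theta)\}.$$
For a sequence of models with risks $R_N$, the local asymptotic minimax performance with respect to $\zeta_N\to\infty$ is, as in [6],
$$r(\theta)=\lim_{\delta\downarrow0}\liminf_{N\to\infty}\zeta_NR_N(\{\theta':|\theta'-\theta|\le\delta\},Q).$$

Write $Z=Xb+Z^\perp$, with $Z^\perp$ orthogonal to the range of $X$. Pitman's estimator is the posterior mean under Lebesgue measure. Its error is $b-\mathbf E\{b|Z^\perp\}$ for every $\theta$, and we denote its error covariance by
$$\Sigma=\mathbf E\,\mathrm{Cov}(b|Z^\perp).$$
The error of any equivariant estimator is $b$ minus a (possibly randomized) function of $Z^\perp$. Its second moment matrix therefore dominates $\Sigma$.

We use the following standard facts about a log-concave density $f$ on the line with variance $\nu^2$ [19], [20]. The function $F$ is log-concave, $f\circ F^{-1}$ is concave, and $\mathbf Ee^{c|Z-\mathbf EZ|/\nu}\le2$. The Poincaré inequality $\mathrm{Var}\,\varphi(Z)\le12\nu^2\,\mathbf E\varphi'(Z)^2$ holds. If $f$ is symmetric, then $f(0)^2\nu^2\le\frac12$. The concavity of $f\circ F^{-1}$ implies that each $S_i$ is bounded, so $B$ is finite.

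## 3 A Lower Bound without Regularity Conditions

**Theorem 1.** Let $\theta$ be drawn, independently of the noise, from a $C^1$ density $q$ with finite second moments and a finite Fisher information matrix $J$. Then every estimator satisfies
$$\mathbf E\{(\hat\theta-\theta)(\hat\theta-\theta)^T\}\succeq\mathbf E\left\{\left(J+\tfrac32H\right)^{-1}\right\}.\tag{3}$$
Consequently, $R(\mathbb R^d,Q)\ge\frac23\mathrm{tr}(QB)$ and $\Sigma\succeq\frac23B$.

*Proof of Theorem 1.* Put $p_i=F_i(Z_i)$ and $\xi_i=\ln[p_i/(1-p_i)]$. The $\xi_i$ are independent standard logistic variables, and $dZ_i/d\xi_i=S_i$. Since $I_i=f_i\circ F_i^{-1}$ is concave and positive, $-1/(1-p)\le I_i'(p)/I_i(p)\le1/p$. Hence
$$l_i:=\frac{d\ln S_i}{d\xi_i}=1-2p_i-p_i(1-p_i)\frac{I_i'(p_i)}{I_i(p_i)}\in[-1,1].$$

Fix $v\in\mathbb R^d$. Let $G=(J+\frac32H)^{-1}$, $w=Gv$ and $y_i=x_i^Tw/S_i$, all regarded as functions of $\xi$. The matrix $\Lambda$ with entries $\frac32x_i^TGx_j/(S_iS_j)$ satisfies $0\preceq\Lambda\preceq I$, and differentiation gives
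$$\partial y_i/\partial\xi_j=(2\Lambda-I)_{ij}\,l_jy_j.$$
Therefore $\sum_{i,j}(\partial_jy_i)^2\le|y|^2=w^THw\le v^TJ^{-1}v$. In particular, $y$ is bounded and Lipschitz.

Let $D_0=\sum_i[(2p_i-1)y_i-\partial_iy_i]$. Integration by parts against the logistic law gives $\mathbf E\{\varphi D_0\}=\mathbf E\{y^T\nabla_\xi\varphi\}$. Applying this twice (first to mollifications of $y$), we get
$$\mathbf ED_0^2=\mathbf E\Big\{\sum_{i,j}\partial_jy_i\,\partial_iy_j+\sum_i2p_i(1-p_i)y_i^2\Big\}\le\tfrac32\mathbf E\{w^THw\}.$$

Now set $D=-w^T\nabla\ln q(\theta)-D_0$. Its two terms are uncorrelated, so $\mathbf ED^2\le\mathbf E\{w^T(J+\frac32H)w\}=\mathbf E\{v^Tw\}$. For Lipschitz $\varphi(\theta,\xi)$,
$$\mathbf E\{\varphi D\}=\mathbf E\{w^T\nabla_\theta\varphi-y^T\nabla_\xi\varphi\}.$$
Since $y_iS_i=x_i^Tw$, the right-hand side vanishes when $\varphi$ is a smooth, compactly supported function of $Y$. By density, $D$ is orthogonal to every square-integrable function of $Y$. Thus $\mathbf E\{v^T(\theta-\hat\theta)D\}=\mathbf E\{v^Tw\}$ whenever $v^T\hat\theta$ has finite risk, and the Cauchy–Schwarz inequality gives (3). The last two assertions follow by dilating $q$ so that $J\to0$. ∎

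Two comments may be helpful here.

1. For uniform noise $\mathbf EH$ is infinite, so it is essential that the expectation in (3) lies outside the inverse.

2. For uniform noise the posterior is uniform on a polytope. Up to a factor of 2, $H$ is then the Hessian of the logarithmic barrier of this polytope at the true parameter.

The following example answers the first question of the introduction in the negative.

**Example 1.** Let the $x_i$ run over $\{-1,1\}^d$, with every point used equally often. Let the noise be uniform on $[-\frac12,\frac12]$, and suppose that only $\theta_1$ is of interest.

Here $\Pr\{S_i\le t\}\le4t$ and $\mathbf E\{S_i^{-2};S_i>t\}\le8/t$. Take $t=d/(32n)$. By Markov's inequality, with probability at least $\frac12$ at most $d/2$ observations have $S_i\le t$, and the others contribute at most $1024n^2$ to $\mathrm{tr}\,H$. Restricting $H$ to the orthogonal complement of the exceptional $x_i$ then gives $\mathrm{tr}\,H^{-1}\ge(d/2)^2/(1024n^2)$. By symmetry $B$ is a multiple of $I$, so the minimax risk for $\theta_1$ is at least $cd/n^2$.

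Consider now any prior with $m$ atoms and weights $q_j$. Write the posterior variance of $\theta_1$ as a sum over pairs of atoms. Pairs whose first coordinates differ by at most $t=(2+\ln m)/n$ contribute at most $t^2/2$ in total. Two atoms differing by $u$ have laws whose overlap is $\prod_i(1-|x_i^Tu|)_+\le e^{-n|u_1|}$. The remaining pairs therefore contribute at most $\sum_{j<k}\min(q_j,q_k)\,t^2e^{-nt}\le t^2/2$ on average. The Bayes risk is thus at most $(2+\ln m)^2/n^2$.

Each bound in [6] is dominated by such a Bayes risk. With a bounded number of test points it loses a factor of order $d$, and at least $e^{c\sqrt d}$ points are needed to reach the correct order.

## 4 A Matching Upper Bound

### 4.1 The Main Result

**Theorem 2.** There are universal constants $\ell_0,c,C>0$ with the following property. Let the densities $f_i$ be symmetric and log-concave, and let every observation of leverage greater than $\ell_0$ be replicated. Then
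$$\tfrac23B\preceq\Sigma\preceq CB.$$
Moreover, for every $Q\succeq0$ and every $\Theta$ that contains a ball of radius $\sqrt{\mathrm{tr}\,B}$,
$$c\,\mathrm{tr}(QB)\le R(\Theta,Q)\le C\,\mathrm{tr}(QB).$$

The condition on the design holds whenever the leverages are small. It also holds for an arbitrary design that is run at least twice, so it disappears in the usual asymptotic setting.

**Corollary 1.** Let arbitrary spanning vectors $x_1,\dots,x_n$ each be used $N$ times. Let the noise have a common symmetric log-concave density with $\Pr\{S\le t\}\sim\gamma t^\alpha$ as $t\downarrow0$, where $1\le\alpha<2$. Let $W_1,\dots,W_n$ be independent positive stable variables with $\mathbf Ee^{-sW_i}=\exp\{-\gamma\,\Gamma(1-\alpha/2)s^{\alpha/2}\}$, and put
$$B_\infty=\mathbf E\Big(\sum_iW_ix_ix_i^T\Big)^{-1}.$$
Then, with respect to $\zeta_N=N^{2/\alpha}$,
$$\tfrac23\mathrm{tr}(QB_\infty)\le r(\theta)\le C\,\mathrm{tr}(QB_\infty).$$

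Indeed, the sum of $S^{-2}$ over $N$ replicates, divided by $\zeta_N$, converges in law to $W_i$. Its reciprocal is at most $\zeta_N\min S^2$, which is bounded in $L^2$. Hence $\zeta_NB\to B_\infty$, and Theorem 2 gives the upper bound. The lower bound follows from (3), with a fixed prior on the $\delta$-ball, and Fatou's lemma.

For uniform noise of unit width, which is the vector version of [6, Example 3], one has $W_i=2\pi/G_i^2$ with $G_i$ standard normal.

The next example shows why pairs enter the proof and why symmetry is needed.

**Example 2.** For $j=1,\dots,k$, observe each of $\theta_j+\theta_0$ and $\theta_j-\theta_0$ twice. Let $\Phi_j$ and $\Phi_j'$ be the sums of $S^{-2}$ over the two replicates. Taking a Schur complement,
$$B_{00}=\mathbf E\Big(\sum_j\frac{4\Phi_j\Phi_j'}{\Phi_j+\Phi_j'}\Big)^{-1}.$$
For uniform noise the summands are bounded below and exceed $T$ with probability of order $1/T$. Truncation and Chebyshev's inequality give $B_{00}\asymp1/(k\ln k)$, whereas least squares has variance of order $1/k$. The gain is the familiar logarithm of the triangular density [7], and it comes from differences of two observations.

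For exponential noise the same computation gives $B_{00}\asymp1/(k\ln k)$. Now, however, the minimum of each pair of replicates is sufficient. Pitman's estimator of $\theta_0$ is an unbiased function of the $k$ differences of these minima, which carry Laplace noise. The Cramér–Rao inequality gives $\Sigma_{00}\ge c/k$, so Theorem 2 fails without symmetry.

### 4.2 Two Tools

**Lemma 1.** Let $K\succ0$ and $K'$ be independent random matrices. Suppose that $\mathbf EK^{-1}\preceq\Pi^{-1}$, $\Pi\succeq\mu I$ and $0\preceq K'\preceq\mu I$. Then
$$\mathbf E(K+K')^{-1}\preceq\left(\Pi+\tfrac12\mathbf EK'\right)^{-1}.$$

*Proof.* For all $v$ and $y$,
$$v^T(K+K')^{-1}v\le(v-K'y)^TK^{-1}(v-K'y)+y^TK'y.$$
Put $\bar K=\mathbf EK'$. Since $K'\Pi^{-1}K'\preceq K'$, the expectation of the right-hand side is at most $(v-\bar Ky)^T\Pi^{-1}(v-\bar Ky)+2y^T\bar Ky$. Take $y=\frac12(\Pi+\frac12\bar K)^{-1}v$. ∎

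To *degrade* the experiment, we choose disjoint groups $\mathcal G$ of observations, add independent artificial noise to each group, and discard the other observations. Let $g_{\mathcal G}$ be the density of the resulting noise vector $\tilde Z_{\mathcal G}$. The *curvature* $K_{\mathcal G}$ is the Hessian at $u=0$ of
$$u\mapsto-\ln g_{\mathcal G}(\tilde Z_{\mathcal G}+X_{\mathcal G}u).$$
In all our uses this function is smooth and convex. The curvatures of different groups are independent.

**Lemma 2.** Let $K=\sum_{\mathcal G}K_{\mathcal G}$. If $K$ is always positive definite, then $\Sigma\preceq\mathbf EK^{-1}$. In any case, the Bayes error covariance under the prior $N(0,I)$ is at most $\mathbf E(I+K)^{-1}$.

*Proof.* The Brascamp–Lieb inequality [15] states that a density proportional to $e^{-V}$, with $\nabla^2V\succ0$, has covariance at most $\mathbf E(\nabla^2V)^{-1}$. Apply it to the law of $b$ given $\tilde Z^\perp$ in the degraded experiment, and average. This bounds the error covariance of a randomized equivariant estimator, and hence bounds $\Sigma$. For the second claim, apply it to the degraded posterior. ∎

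### 4.3 Proof of Theorem 2

We first pass to coordinates in which the target accuracy is $I$. We then show that in every direction, single observations and pairs supply a constant amount of information. Finally, we divide the observations among levels of increasing resolution, each of which refines the accuracy reached at the previous one.

*A. Normalization*

Let $s_i=F_i(-|Z_i|)/f_i(Z_i)$ and $\bar H=\sum_is_i^{-2}x_ix_i^T$, so that $\bar H\preceq H\preceq4\bar H$. Let $\varepsilon\le\frac1{12}$ be a universal constant, to be fixed in part C. Until then, no constant depends on it.

The map $\Gamma\mapsto(1-\varepsilon)^{-1}\mathbf E(\Gamma^{-1}+\bar H)^{-1}$ is continuous, monotone and bounded by $8B$. At a small multiple of $I$, its value dominates its argument. Iterating from there gives $\Gamma\succ0$ with
$$\mathbf E(\Gamma^{-1}+\bar H)^{-1}=(1-\varepsilon)\Gamma,\qquad\Gamma\preceq8B.\tag{4}$$

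We shall prove $\Sigma\preceq C\Gamma$. Change coordinates so that $\Gamma=I$, and rescale each observation so that $x_i$ becomes a unit vector $a_i$. Neither operation affects the hypotheses. Define
$$\tau_i=\mathbf E\min(1,s_i^{-2}),\qquad M=\sum_i\tau_ia_ia_i^T.$$
Apply Lemma 1 successively to the matrices $\min(1,s_i^{-2})a_ia_i^T$, starting from $K=\Pi=I$. This gives $(1-\varepsilon)I\preceq(I+M/2)^{-1}$, and so
$$M\preceq4\varepsilon I.\tag{5}$$

Let $\omega_i(t)=\Pr\{s_i\le t\}$. Since $F_i/f_i$ is nondecreasing, the largest value of $s_i$ is $m_i=1/(2f_i(0))$. We have $m_i^2\ge\nu_i^2/2$, and $m_i>1$ by (5). If $t\le m_i$ and $\omega_i(t)>0$, let $z_i(t)$ be the largest $z\le0$ with $F_i(z)/f_i(z)=t$. Then $\omega_i(t)=2F_i(z_i(t))=2tf_i(z_i(t))$. Unimodality of $f_i$ and log-concavity of $F_i$ give
$$\frac{\omega_i(t)}t\ \text{ is nondecreasing on }(0,m_i],\qquad F_i(z_i(t)+y)\le\tfrac12\omega_i(t)e^{y/t}\quad(y\in\mathbb R).\tag{6}$$
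In particular, $\omega_i(t)\le t\tau_i$ for $t\le1$.

For $1\le\lambda\le m_i$, we have $\tau_i-\mathbf E\min(\lambda^{-2},s_i^{-2})=\int_1^\lambda2\omega_i(t)t^{-3}dt\le2(\lambda-1)\omega_i(\lambda)/\lambda^2$. Hence
$$\tau_i\le2\lambda\,\mathbf E\min(\lambda^{-2},s_i^{-2}),\qquad\text{and in particular}\quad\tau_i\le2/m_i.\tag{7}$$

*B. Pairs and Clusters*

Let $\Delta_{ij}$ be the shorter of the two vectors $a_i\pm a_j$, and let $\delta_{ij}=|\Delta_{ij}|$. This is a pseudometric on the observations. Call $\sum_{j\in\mathcal S}\tau_j$ the *weight* of a set $\mathcal S$. By (5), every ball of radius $\frac12$ has weight at most 1.

Put $t_k=8^{-k}$ and $\phi_{ij}(k)=\omega_i(t_k)\omega_j(t_k)/t_k^2$ for $k\ge0$. By (6), this sequence is nonincreasing and at most $\tau_i\tau_j$. For $0<\delta_{ij}\le\frac12$, define
$$\kappa_{ij}=\sum_{k\ge0:\ t_k\ge\delta_{ij}}\phi_{ij}(k)\le\tau_i\tau_j\Big(1+\ln\frac1{\delta_{ij}}\Big),\qquad P_{ij}=\kappa_{ij}\Delta_{ij}\Delta_{ij}^T.\tag{8}$$
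For all other pairs put $P_{ij}=0$, and let $P^*=\sum_{i<j}P_{ij}$. We shall repeatedly use $\Delta_{ij}\Delta_{ij}^T\preceq2a_ia_i^T+2a_ja_j^T$.

**Lemma 3.** The observations can be partitioned into clusters of diameter at most $\frac14$, with replicates in the same cluster, so that $P^*\preceq P+CM$. Here $P$ is the sum of the $P_{ij}$ over the pairs that share a cluster.

*Proof.* Call $i$ *$k$-dense* if the ball of radius $4^{-k}$ about $i$ has weight at least $2^{-k}$. For $k\ge6$, join $i$ and $j$ by a link of order $k$ if $\delta_{ij}\le4^{-k}$ and one of them is $k$-dense. The clusters are the connected components. Replicates are linked, since every $i$ is $k$-dense for large $k$.

Suppose that a chain of links leaves the ball of radius $\frac14$ about its starting point $i_0$, and stop it at the first exit. For each $k\ge6$, take a maximal set of $k$-dense vertices of the chain whose mutual distances exceed $2\cdot4^{-k}$. Their balls of radius $4^{-k}$ are disjoint and lie within distance $\frac12$ of $i_0$, so there are at most $2^k$ of them. Both ends of each link of order $k$ lie within $3\cdot4^{-k}$ of one of them. The distances from $i_0$ swept by the links of order $k$ therefore form a set of length at most $6\cdot2^{-k}$. The total is less than $\frac14$, a contradiction.

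Now fix $i$. If some $j$ in another cluster has $4^{-k-1}<\delta_{ij}\le4^{-k}$ with $k\ge6$, then $i$ is not $k$-dense, so all such $j$ together weigh less than $2^{-k}$. By (8), the sum of $\kappa_{ij}$ over all $j$ in other clusters is at most $C\tau_i$. This gives $P^*-P\preceq CM$. ∎

*C. The Information in Single Observations and Pairs*

*Smoothing* a group $\mathcal G$ at scale $\lambda$ means adding $X_{\mathcal G}\eta$ to its observations, where $\eta\sim N(0,\lambda^2I_d)$ is common to the group. The next lemma, proved in Appendix A, shows that $A$, $M$ and $P$ can all be realized as curvature.

**Lemma 4.**

(a) Noise can be added to a single observation so that $K_{\{i\}}=\chi_ia_ia_i^T$, with $\chi_i>0$ and $\mathbf E\chi_i^{-1}\le C\nu_i^2$.

(b) Smoothing at scale $\lambda$ gives $0\preceq K_{\mathcal G}\preceq\lambda^{-2}I$. If $\mathcal G=\{i\}$ and $1\le\lambda\le m_i$, then $\mathbf EK_{\mathcal G}\succeq c\lambda^{-1}\tau_ia_ia_i^T$.

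(c) If $\mathcal G$ lies in one cluster and is smoothed at scale $\lambda\ge1$, then
$$\sum_{i<j\in\mathcal G}P_{ij}\preceq C\,\mathbf EK_{\mathcal G}+C(1+\ln\lambda)\sum_{i\in\mathcal G}\tau_ia_ia_i^T.$$

The following lemma, proved in Appendix B, shows that $\bar H$ holds no further information.

**Lemma 5.** If $M+P^*\preceq\rho I$ with $\rho\le\frac12$, then
$$I-\mathbf E(I+\bar H)^{-1}\preceq C(M+P^*+\rho^2I).$$

To verify its hypothesis, smooth every cluster at scale 1 and use the prior $N(0,I)$. By (4), Theorem 1, and Lemmas 2 and 1,
$$(1-6\varepsilon)I\preceq\mathbf E(I+6\bar H)^{-1}\preceq\Big(I+\tfrac12\sum_{\mathcal G}\mathbf EK_{\mathcal G}\Big)^{-1}.$$
Thus $\sum_{\mathcal G}\mathbf EK_{\mathcal G}\preceq24\varepsilon I$. Lemma 4(c), Lemma 3 and (5) then give $M+P^*\preceq C\varepsilon I$. For small $\varepsilon$, Lemma 5 and (4) yield $\varepsilon I\preceq C(M+P^*)+C\varepsilon^2I$. We now fix $\varepsilon$ so small that the last term is at most $\varepsilon I/2$. Using Lemma 3 once more,
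$$M+P\succeq cI.\tag{9}$$

*D. Allocating the Observations*

We use the following theorem [16], [17]. Let $X_\alpha$ be finitely many independent, finitely valued, positive semidefinite random matrices, with $\sum_\alpha\mathbf EX_\alpha=I$ and $\mathbf E\,\mathrm{tr}X_\alpha\le\epsilon$. Then $\sum_\alpha X_\alpha\preceq(1+\sqrt\epsilon)^2I$ with positive probability.

For a family of matrices $U_\alpha$, write $U(\mathcal S)=\sum_{\alpha\in\mathcal S}U_\alpha$, and write $U$ for the full sum.

**Lemma 6.** There is a universal $\varepsilon_1>0$ with the following property. Consider finitely many families $U_\alpha^{(l)}\succeq0$, and matrices $N^{(l)}\succ0$ with $U^{(l)}\preceq N^{(l)}$. Suppose that $\sum_l\mathrm{tr}[(N^{(l)})^{-1}U_\alpha^{(l)}]\le\varepsilon_1$ for every $\alpha$. Then, for $r\le16$, the indices $\alpha$ can be divided into $r$ parts so that, for each part $\mathcal S$ and each $l$,
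$$-\tfrac1{32}N^{(l)}\preceq U^{(l)}(\mathcal S)-\tfrac1rU^{(l)}\preceq\tfrac1{32}N^{(l)}.$$

*Proof.* Let $T_\alpha=\bigoplus_l(N^{(l)})^{-1/2}U_\alpha^{(l)}(N^{(l)})^{-1/2}$, so that $T\preceq I$. Let $X_\alpha$ have $r$ diagonal blocks, one of which, chosen uniformly, equals $rT_\alpha$, while the others vanish. Add deterministic matrices of small trace whose sum has $I-T$ in every block. The theorem gives a partition with $rT(\mathcal S)\preceq T+\gamma I$ for every part, where $\gamma=(1+\sqrt{r\varepsilon_1})^2-1$. Summing over the other parts gives $T(\mathcal S)\succeq T/r-\gamma I$. Choose $\varepsilon_1$ so that $\gamma\le\frac1{32}$. ∎

Set $\ell_0=\varepsilon_1/2$ and $\lambda_k=9^{4k}\lambda_0$, where $\lambda_0$ is a large universal constant. For $k\ge0$ define
$$M_i^{(k)}=\tau_ia_ia_i^T\,1\{m_i>\lambda_k\},\qquad P_{ij}^{(k)}=P_{ij}\,1\{\delta_{ij}\le1/\lambda_k,\ i\text{ and }j\text{ share a cluster}\}.$$
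These vanish for large $k$. We write $P^{(k)}(\mathcal S)$ for the sum over pairs in $\mathcal S$. By (7) and (8),
$$M\preceq M^{(k)}+4\lambda_kA,\qquad P\preceq P^{(k)}+C(\ln\lambda_k)M,\tag{10}$$
$$\mathrm{tr}\,M_i^{(k)}\le2/\lambda_k,\qquad\mathrm{tr}\,P_{ij}^{(k)}\le\tau_i\tau_j/\lambda_k.\tag{11}$$
When Lemma 6 is applied to a family of level $k$, we take $N$ to be the sum of that family plus $\lambda_k^{-1/2}I$. Clusters have weight at most 1, so by (11) all levels together contribute at most $C\lambda_0^{-1/2}\le\varepsilon_1/2$ to the trace condition.

The allocation has three steps.

First, consider each maximal set of identical observations of leverage greater than $\ell_0$. It has $h\ge2$ members, and we set aside $\lfloor h/2\rfloor$ of them. The observations set aside carry at least a third of the contribution of the large leverages to $A$. The remaining set $\mathcal R$ satisfies $M^{(k)}(\mathcal R)\succeq\frac12M^{(k)}$ and $P^{(k)}(\mathcal R)\succeq\frac14P^{(k)}$.

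Second, divide $\mathcal R$ into 16 parts by Lemma 6, simultaneously for the following families:

- the matrices $\nu_i^{-2}a_ia_i^T$ of the observations of leverage at most $\ell_0$, with $N=A$;
- the matrices $M_i^{(k)}$, for every $k$;
- the matrices $\sum_{j\in\mathcal R}P_{ij}^{(k)}$, for every $k$.

Let $\mathcal T$ be the first part together with the observations set aside. Let $\mathcal U$ be the second part, and let $\mathcal V$ be the union of the other fourteen. The pairs that meet the first two parts contribute at most $\frac38P^{(k)}(\mathcal R)+\lambda_k^{-1/2}I$. Therefore
$$A(\mathcal T)\succeq\tfrac1{32}A,\qquad M^{(k)}\preceq C\big[M^{(k)}(\mathcal U)+\lambda_k^{-1/2}I\big],\qquad P^{(k)}\preceq C\big[P^{(k)}(\mathcal V)+\lambda_k^{-1/2}I\big].$$

Third, halve $\mathcal U$ by Lemma 6, for all the families $M_i^{(k)}$ at once. Call one half $\mathcal U_0$, halve the other to obtain $\mathcal U_1$, and so on. Do the same with $\mathcal V$, treating its intersections $\mathcal G$ with the clusters as indivisible items with matrices $P^{(k)}(\mathcal G)$. Each halving retains at least a third of the bracketed matrices above. We obtain disjoint sets $\mathcal U_k$ and $\mathcal V_k$, empty for large $k$, with
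$$M^{(k)}\preceq C3^k\big[M^{(k)}(\mathcal U_k)+\lambda_k^{-1/2}I\big],\qquad P^{(k)}\preceq C3^k\big[P^{(k)}(\mathcal V_k)+\lambda_k^{-1/2}I\big].\tag{12}$$

*E. Conclusion*

Degrade each observation in $\mathcal T$ as in Lemma 4(a). The *groups of level $k$* are the single observations $i\in\mathcal U_k$ with $m_i>\lambda_k$, and the items that make up $\mathcal V_k$. Smooth each of them independently at scale $\lambda_k$. Let $K_k$ be their total curvature, and put $G_k=A+\mathbf EK_k$.

By (10), (12) and Lemma 4(b),
$$M\preceq C3^k(\lambda_kG_k+\lambda_k^{-1/2}I).$$
By Lemma 4(c), $P^{(k)}(\mathcal V_k)\preceq CG_k+C(\ln\lambda_k)M$. Substituting these into (12), (10) and (9), we get
$$cI\preceq C9^k(\ln\lambda_k)(\lambda_kG_k+\lambda_k^{-1/2}I).$$
Since $9^k\le\lambda_k^{1/4}$, a sufficiently large $\lambda_0$ ensures that
$$G_k\succeq\lambda_k^{-3/2}I\qquad\text{for all }k\ge0.\tag{13}$$

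Let $K_{\mathcal T}=\sum_{i\in\mathcal T}\chi_ia_ia_i^T$, which is always positive definite. If $v=\sum_{i\in\mathcal T}y_ia_i$, then $v^TK_{\mathcal T}^{-1}v\le\sum_iy_i^2/\chi_i$. Taking expectations and minimizing over $y$ gives $\mathbf EK_{\mathcal T}^{-1}\preceq(c_0A)^{-1}$, for a universal $c_0\le\frac12$.

Put $\Pi_k=c_0A+\frac12\sum_{l\ge k}\mathbf EK_l$. By (13), for large $\lambda_0$ we have $\Pi_{k+1}\succeq c_0G_{k+1}\succeq\lambda_k^{-2}I$. Every group of level $k$ has curvature at most $\lambda_k^{-2}I$, so Lemma 1 may be applied to these groups one at a time. Downward induction on $k$ gives
$$\mathbf E\Big(K_{\mathcal T}+\sum_{l\ge k}K_l\Big)^{-1}\preceq\Pi_k^{-1}.$$
By Lemma 2 and (13), $\Sigma\preceq\Pi_0^{-1}\preceq CI$. In the original coordinates, Theorem 1 and (4) now give
$$\tfrac23B\preceq\Sigma\preceq C\Gamma\preceq8CB.\tag{14}$$

It remains to prove the local lower bound. Take a product of $\cos^2$ densities along the eigenvectors of $B$, with half-widths equal to the square roots of the eigenvalues. This prior is supported in a ball of radius $\sqrt{\mathrm{tr}\,B}$ and has $J=\pi^2B^{-1}\preceq8\pi^2\Gamma^{-1}$. By (3) and (4), its Bayes error covariance is at least $(1-\varepsilon)\Gamma/(8\pi^2)$, which dominates $cB$ by (14). Theorem 2 is proved. ∎

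## Appendix A – Proof of Lemma 4

*Part (a).* By scaling, assume $\nu_i=1$. Add a variable $W$ with density proportional to $e^{-V}$, where $V(w)=\sqrt{1+\gamma^2w^2}$ and $\gamma$ is a small universal constant. Then
$$\chi_i=\mathbf E\{V''(W)|\tilde Z_i\}-\mathrm{Var}\{V'(W)|\tilde Z_i\}.$$
The conditional density of $Z_i$ is log-concave, and it is proportional to $f_i(z)$ times a factor between $e^{-\gamma|z|}$ and $e^{\gamma|z|}$. Its variance is therefore at most $C$. Since $0<V''\le\gamma^2$, the Poincaré inequality bounds the second term by $C\gamma^2$ times the first. For small $\gamma$ we get $\chi_i\ge\frac12\mathbf E\{V''(W)|\tilde Z_i\}$. By Jensen's inequality, $\mathbf E\chi_i^{-1}\le2\,\mathbf E\{1/V''(W)\}\le C$.

*Part (b).* The smoothed likelihood is a Gaussian convolution of a log-concave function of $u$, so it is smooth and log-concave. Differentiation gives $K_{\mathcal G}=\lambda^{-2}I-\lambda^{-4}\mathrm{Cov}(\eta|\tilde Z_{\mathcal G})$, which proves the first claim.

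Let $\mathcal G=\{i\}$, and let $g$ and $G$ be the density and distribution function of $\tilde Z_i$. Then $\mathbf EK_{\mathcal G}=I(g)a_ia_i^T$, where $I(g)$ is the Fisher information. In the quantile variable, $g/G$ is the running average of the score. Hardy's inequality therefore gives $\mathbf E(g/G)^2\le4I(g)$.

Let $\lambda\le t\le m_i$ with $\omega=\omega_i(t)>0$, and put $z=z_i(t)$. We have $G(z)\ge\omega/4$, and (6) gives $G(z+y)\le\omega e^{y/t}$. The point $y_0$ with $G(y_0)=\omega/8$ thus satisfies $0<z-y_0\le t\ln8$. By concavity of $\ln G$, we get $g/G\ge1/(3t)$ on $(-\infty,y_0]$. Hence
$$\Pr\{g/G\ge1/(3t)\}\ge\omega_i(t)/8,$$
and this persists for $t>m_i$ by monotonicity. Integrating over $t\ge\lambda$ gives $I(g)\ge c\,\mathbf E\min(\lambda^{-2},s_i^{-2})$. Now apply (7).

*Part (c).* The formula for $K_{\mathcal G}$ gives $v^T\mathbf EK_{\mathcal G}v=\lambda^{-4}\mathbf E(\mathbf E\{v^T\eta|\tilde Z_{\mathcal G}\})^2$. By Gaussian integration by parts, a finite sum $\Psi$ of exponentials of linear functions of $\tilde Z_{\mathcal G}$, each square-integrable, satisfies
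$$v^T\mathbf EK_{\mathcal G}v\ge2\,\mathbf E\{v^T\nabla_\eta\Psi\}-\mathbf E\Psi^2.\tag{A.1}$$
Since the noise is symmetric, we may change the signs of some observations so that $\Delta_{ij}=a_i-a_j$ throughout $\mathcal G$.

For $k\ge1$ with $\omega_i(t_k)>0$, let
$$g_{ik}^\pm=\exp\{-(\pm Z_i-z_i(t_k))/(4t_k)\}.$$
By symmetry the two signs give the same law, and
$$\mathbf Eg_{ik}^\pm\ge\tfrac12\omega_i(t_k),\qquad\mathbf E(g_{ik}^\pm)^r\le3\omega_i(t_{k-1})\quad(1\le r\le3).\tag{A.2}$$
For the upper bound, write the moment as $\frac r{4t_k}\int F_i(z_i(t_k)+y)e^{-ry/(4t_k)}dy$. Apply (6) at $t_k$ for $y<0$, and at $t_{k-1}$ for $y>0$.

Fix $i<j$ with $\delta_{ij}>0$ and write $\phi_k=\phi_{ij}(k)$. The sums below run over those $k\ge1$ with $t_k\ge\lambda\delta_{ij}$ and $\phi_k>0$. Put $\kappa_{ij}'=\sum_k\phi_k$, and note that $\kappa_{ij}\le\kappa_{ij}'+(2+\ln\lambda)\tau_i\tau_j$. Define
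$$\psi_{ij}=-\sum_k\frac{\phi_k}{\phi_{k-1}t_k}\,g_{ik}^+g_{jk}^-\,e^{-\Delta_{ij}^T\eta/(4t_k)},$$
which is a function of $\tilde Z_i-\tilde Z_j$. Let $b_{ij}=\Delta_{ij}^Tv$ and $\Psi=\sum_{i<j}b_{ij}\psi_{ij}$.

Since $\phi_k^2/\phi_{k-1}\ge2\phi_k-\phi_{k-1}$, (A.2) gives
$$\mathbf E\{v^T\nabla_\eta\Psi\}\ge\tfrac1{16}\sum_{i<j}b_{ij}^2(\kappa_{ij}'-\tau_i\tau_j).\tag{A.3}$$

We next bound $\mathbf E\Psi^2$. The factors involving $\eta$ are independent of $Z$, and a product of two of them has mean at most 2. For $k\le l$, Hölder's inequality with exponents 3 and $\frac32$ gives
$$\frac{\mathbf E\{g_{ik}^+g_{il}^+\}\,\mathbf E\{g_{jk}^-g_{jl}^-\}}{t_kt_l}\le C\phi_{k-1}^{1/3}\phi_{l-1}^{2/3}(t_l/t_k)^{1/3}\le C\phi_{k-1}2^{k-l}.$$
Hence $\mathbf E\psi_{ij}^2\le C(\kappa_{ij}'+\tau_i\tau_j)$.

By (A.2) and (6) we also have $\mathbf Eg_{jk}^\pm\le Ct_k\tau_j$ and $\mathbf E(\sum_kg_{ik}^\pm)^2\le C\tau_i$. It follows that for two different pairs, $\mathbf E\{\psi\psi'\}$ is at most $C$ times the product of $\tau$ over the three or four indices involved. The weight of $\mathcal G$ is at most 1, so by the Cauchy–Schwarz inequality these cross terms total at most $C\sum b_{ij}^2\tau_i\tau_j$. Thus
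$$\mathbf E\Psi^2\le C\sum_{i<j}b_{ij}^2(\kappa_{ij}'+\tau_i\tau_j).\tag{A.4}$$

Applying (A.1) to a small universal multiple of $\Psi$, and using (A.3) and (A.4), we get
$$\sum_{i<j}b_{ij}^2\kappa_{ij}'\le C\,v^T\mathbf EK_{\mathcal G}v+C\sum_{i<j}b_{ij}^2\tau_i\tau_j.$$
Finally, $\sum_{i<j}b_{ij}^2\tau_i\tau_j\le2\sum_{i\in\mathcal G}\tau_i(a_i^Tv)^2$, and the claim follows. ∎

## Appendix B – Proof of Lemma 5

Fix a unit vector $v$ and put $T_i=s_i^{-2}$. We have
$$1-v^T(I+\bar H)^{-1}v=\min_u\Big\{|u-v|^2+\sum_iT_i(a_i^Tu)^2\Big\},$$
so it suffices to construct one good random vector $u$. We write $\|y\|=(\mathbf E|y|^2)^{1/2}$.

*Step 1: Poisson domination.* For each $i$, take an independent Poisson process on $[1,\infty)$ with intensity
$$\mu_i[T,\infty)=-\ln\Pr\{T_i<T\}\le2\omega_i(T^{-1/2})\le2\tau_iT^{-1/2}.$$
Realize $T_i$ as its largest point. If there is no point, draw $T_i$ from its law given $T_i<1$. A point $p=(i,T)$ has direction $a_p=a_i$ and mark $T_p=T$, and $\mu$ denotes the joint intensity.

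If $u$ is a function of the points, the terms with $T_i<1$ contribute at most $2\,\mathbf E\{u^TMu\}\le4v^TMv+4\|u-v\|^2$. It therefore suffices to achieve
$$\|u-v\|^2+\mathbf E\sum_pT_p(a_p^Tu)^2\le C\big[v^T(M+P^*)v+\rho^2\big].\tag{B.1}$$
Below we use the Mecke formula and the usual second moment formulas for Poisson sums [21].

*Step 2: One band.* In this step we consider only the points with marks in $[L,L')$, where $1\le L<L'\le4L^{9/8}$. Put $\beta=2\rho L^{-1/2}\le1$, so that $\int a_pa_p^Td\mu\preceq2L^{-1/2}M\preceq\beta I$. For a fixed vector $y$ and points $p,p'$, write $z=a_p^Ty$, $z'=a_{p'}^Ty$ and $\varrho=a_p^Ta_{p'}$. Then, for any scalar function $\varphi$,
$$\int z^2d\mu\le\beta|y|^2,\qquad\int\varrho^2d\mu(p')\le\beta,\qquad\Big|\int\varphi(p)a_p\,d\mu\Big|^2\le\beta\int\varphi^2d\mu.\tag{B.2}$$

Call $p$ and $p'$ *close* if $1-\varrho^2\le L^{-1/8}/8$. This implies that their distance is at most $\frac12L^{-1/16}$. Let $\vartheta$ equal $1$, $\frac12$ or $0$ according as $T_p$ is less than, equal to, or greater than $T_{p'}$. Define
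$$h(p,p')=\begin{cases}\vartheta z&\text{if }p,p'\text{ are close},\\(\varrho z'-\varrho^2z)/(1-\varrho^2)&\text{otherwise},\end{cases}$$
and $k(p,p')=h(p,p')a_p+h(p',p)a_{p'}$. The linear map $W$ is given by
$$Wy=y-\sum_p(a_p^Ty)a_p+V,\qquad V=\sum_{\{p,p'\}}k(p,p').$$
For two points that are not close, $W$ is exactly the projection onto the orthogonal complement of their span.

In both cases $|h-\varrho z'|\le8L^{1/8}\varrho^2(|z|+|z'|)$, so (B.2) gives $\iint h^2\le CL^{1/4}\beta^2|y|^2$. It also gives
$$\int\Big(\int h\,d\mu(p')\Big)^2d\mu(p)\le CL^{1/4}\beta^3|y|^2.$$
Here the term $\varrho z'$ integrates to $a_p^T\int z'a_{p'}d\mu$, and the remainder is handled by the Cauchy–Schwarz inequality with weight $\varrho^2$. Using the last inequality in (B.2), we conclude that
$$\|V\|^2=\tfrac12\iint|k|^2+\int\Big|\int k\Big|^2+\tfrac14\Big|\iint k\Big|^2\le C\rho^2L^{-3/4}|y|^2.\tag{B.3}$$
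Since $\|\sum_p(a_p^Ty)a_p\|^2\le2\int z^2d\mu$, it follows that
$$\|Wy-y\|\le CL^{-1/4}\big(y^TMy+\rho^2|y|^2\big)^{1/2}.\tag{B.4}$$

Adding a point $p$ changes $Wy$ by $\gamma_p=-za_p+\sum_{p'}k(p,p')$. By (B.3) and $L'\le4L^{9/8}$,
$$\int_{T_p\ge T}\|\gamma_p\|^2d\mu\le C\rho T^{-1/2}|y|^2\qquad(1\le T<L').\tag{B.5}$$

Let $V^{(p)}$ be $V$ computed without $p$. A direct calculation shows that at each point $p$ of the band,
$$a_p^TWy=\sum_{p'\ne p\text{ close to }p}\vartheta\,(z-\varrho z')+a_p^TV^{(p)}.$$
By the Mecke formula and (B.3), the second term contributes at most $CL'\beta\|V\|^2\le C\rho^2L^{-1/8}|y|^2$ to $\mathbf E\sum_pT_p(a_p^TWy)^2$.

The points close to $p$ have intensity at most 2, so the first term contributes at most
$$C\iint_{\text{close}}\min(T_p,T_{p'})(z-\varrho z')^2.$$
For close points with indices $i$ and $j$, we have $|z-\varrho z'|\le|\Delta_{ij}^Ty|+L^{-1/8}|z'|$. Moreover,
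$$\kappa_{ij}^L:=\iint_{[L,L')^2}\min(T,T')\,d\mu_i\,d\mu_j\le C\tau_i\tau_j(1+\ln L).$$
Let $P_L=\sum\kappa_{ij}^L\Delta_{ij}\Delta_{ij}^T$, summed over the close pairs $i<j$. The indices close to a given one have weight at most $2\rho$, and so
$$\mathbf E\sum_pT_p(a_p^TWy)^2\le Cy^TP_Ly+C\rho^2L^{-1/8}|y|^2.\tag{B.6}$$

If $i$ and $j$ are close and $\delta_{ij}>0$, then $L'\le4\delta_{ij}^{-18}$. The sum of $\kappa_{ij}^L$ over disjoint bands in which they are close is therefore at most
$$4\phi_{ij}(0)+4\int_1^{4\delta_{ij}^{-18}}\omega_i(T^{-1/2})\,\omega_j(T^{-1/2})\,dT\le C\sum_{k\ge0:\ t_k\ge\delta_{ij}^9/2}\phi_{ij}(k)\le C\kappa_{ij}.$$
The last step holds because $\phi_{ij}$ is nonincreasing, and the sum has at most $C$ times as many terms as the one defining $\kappa_{ij}$. Thus, over disjoint bands,
$$\sum_LP_L\preceq CP^*.\tag{B.7}$$

*Step 3: All bands.* For $U\in[0,1]$, let $L_0=1$ and $L_m=\exp\{(9/8)^{m+U}\}$ for $m\ge1$. These thresholds grow at least geometrically. Let $W_m$ be the map of the band $[L_m,L_{m+1})$. These maps are independent. Put $y_0=v$, $y_{m+1}=W_my_m$ and $u^U=\lim_my_m$.

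Let $\sigma^2=v^TMv+\rho^2$. By (B.4), $\|y_{m+1}-y_m\|\le CL_m^{-1/4}(\sigma+\|y_m-v\|)$. Since $\sum_mL_m^{-1/4}\le C$, the discrete Gronwall inequality gives
$$\sum_m\|y_{m+1}-y_m\|\le C\sigma.\tag{B.8}$$
In the same way, the product $W_{>m}=\cdots W_{m+2}W_{m+1}$ satisfies
$$\|(W_{>m}-I)y\|^2\le C\rho L_{m+1}^{-1/2}\|y\|^2\tag{B.9}$$
for every $y$ independent of it.

For a point $p$ in band $m$, split
$$a_p^Tu^U=e_1^U(p)+e_2^U(p),\qquad e_1^U(p)=a_p^Ty_{m+1},\qquad e_2^U(p)=a_p^T(W_{>m}-I)y_{m+1}.$$
Write $y_m$ as $v$ plus its increments. Minkowski's inequality, (B.7) and (B.8) give
$$\Big(\sum_m\mathbf E\{y_m^TP_{L_m}y_m\}\Big)^{1/2}\le C(v^TP^*v)^{1/2}+C\sigma.$$
Hence, by (B.6),
$$\mathbf E\sum_pT_p\,e_1^U(p)^2\le C(v^TP^*v+\sigma^2).\tag{B.10}$$

To treat $e_2^U$, consider the points of band $m$ with marks in $[T,2T)$. In the Mecke formula, $y_{m+1}$ is replaced by $y_{m+1}+\gamma_p$. Since $\int_{T_p\ge T}a_pa_p^Td\mu\preceq2\rho T^{-1/2}I$, (B.9) and (B.5) bound the contribution of these points by
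$$CT\cdot\rho T^{-1/2}\cdot\rho L_{m+1}^{-1/2}.$$
Let $L^+$ be the first threshold above $T$. Summing over the bands,
$$\mathbf E\sum_{T\le T_p<2T}T_p\,e_2^U(p)^2\le C\rho^2(T/L^+)^{1/2}.\tag{B.11}$$

*Step 4: Averaging the thresholds.* For a fixed $U$, the bounds (B.11) are not summable over dyadic $T$, because every threshold contributes a term of order $\rho^2$. We therefore take
$$u=\int_0^1u^U\,dU.$$
By convexity, (B.8) gives $\|u-v\|\le C\sigma$, and (B.10) holds for the average of $e_1^U$.

If $U$ is uniform and $T\ge4$, then $\ln L^+=(9/8)^{U'}\ln T$ with $U'$ uniform on $(0,1]$. Consequently $\int_0^1(T/L^+)^{1/4}dU\le C/(1+\ln T)$ for all $T\ge1$. By Minkowski's inequality and (B.11),
$$\mathbf E\sum_{T\le T_p<2T}T_p\Big(\int_0^1e_2^U(p)\,dU\Big)^2\le\frac{C\rho^2}{(1+\ln T)^2}.$$
The sum over $T=1,2,4,\dots$ is at most $C\rho^2$. This establishes (B.1), and with it the lemma. ∎

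## References

[1] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[2] J. Hájek, "Local asymptotic minimax and admissibility in estimation," *Proc. Sixth Berkeley Symp.*, vol. 1, 1972.

[3] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inform. Theory*, vol. 15, 1969.

[4] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[5] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997.

[6] N. Merhav, "Two new families of local asymptotically minimax lower bounds in parameter estimation," arXiv preprint, September 2024.

[7] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[8] R. L. Smith, "Nonregular regression," *Biometrika*, vol. 81, 1994.

[9] K. Hirano and J. R. Porter, "Asymptotic efficiency in parametric structural models with parameter-dependent support," *Econometrica*, vol. 71, 2003.

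[10] Y. Lin, R. Martin and M. Yang, "On optimal designs for non-regular models," arXiv:1802.10024.

[11] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630.

[12] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv preprint, 2025.

[13] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

[14] S. Gupta, J. C. H. Lee, E. Price and P. Valiant, "Finite-sample maximum likelihood estimation of location," *NeurIPS*, 2022.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[16] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

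[17] P. Brändén, "Hyperbolic polynomials and the Kadison–Singer problem," arXiv:1809.03255. The matrix case was obtained independently by M. B. Cohen (2016).

[18] A. Laddha, Y. T. Lee and S. Vempala, "Strong self-concordance and sampling," *Proc. STOC*, 2020.

[19] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[20] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
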